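\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\aA}{{\mathcal A}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\II}{{\mathcal I}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\XX}{{\mathcal X}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\dd}{\,\mathrm d}

\theoremstyle{plain}
\newtheorem*{mtheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of approximate controllability for heat equations on the torus with power-like nonlinearity}
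\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Nersesyan's theorem on the approximate controllability of a semilinear heat equation on $\T^d$ by finitely many Fourier modes, whose frequencies include zero and generate $\Z^d$. The system is steered in the uniform norm, using only the powers and translates of one function with a single peak. The argument gives controllability in any prescribed time and in every $H^s$ with $s>d/2$, for any smooth nonlinearity asymptotic to $cy^p$ as $|y|\to\infty$, where $c\ne0$ and $p\ge2$ is an integer. In particular, it removes the restriction $p>s$ that the original theorem imposes on non-polynomial nonlinearities.
\end{abstract}

\tableofcontents

\setcounter{section}{-1}

\section{Introduction}\label{S:0}

This paper is concerned with the controlled heat equation
\begin{align}
\p_tu-\nu\Delta u+f(u)&=h(t,x)+\eta(t,x),\quad (t,x)\in(0,T)\times\T^d,\label{0.1}\\
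u(0)&=u_0.\label{0.2}
\end{align}
The dimension $d\ge1$ and the numbers $\nu,T>0$ are arbitrary, and the force~$h$ is given. Throughout, $f:\R\to\R$ is a $C^\infty$ function such that
\begin{equation}\label{0.3}
\lim_{|y|\to\infty}\frac{f(y)}{y^p}=c\qquad\text{for some integer $p\ge2$ and some real $c\neq0$.}
\end{equation}
There is no sign condition, so solutions may blow up before time~$T$. The control~$\eta$ takes its values in the space
$$
\HH(\II)=\operatorname{span}\{\cos\lag x,k\rag,\ \sin\lag x,k\rag:\ k\in\II\},
$$
where $\II\subset\Z^d$ is finite, $\II=-\II$, and $0\in\II$. We call $\II$ a \emph{generator} if it generates the additive group~$\Z^d$. Solutions are sought in the class
$$
\XX_{T,s}=C(J_T,H^s)\cap L^2(J_T,H^{s+1}),\qquad J_T=[0,T],\quad H^s=H^s(\T^d).
$$

\begin{mtheorem}
Let $f\in C^\infty(\R)$ satisfy \eqref{0.3}, let $s>d/2$ be a real number, let $h\in L^2(J_T,H^{s-1})$, and let $\II$ be a finite symmetric generator containing~$0$. Then for any $u_0,u_1\in H^s$ and $\e>0$ there is a piecewise constant control $\eta:J_T\to\HH(\II)$ for which problem \eqref{0.1},~\eqref{0.2} has a unique solution $u\in\XX_{T,s}$, and
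$$
\|u(T)-u_1\|_{H^s}<\e.
$$
\end{mtheorem}

Nersesyan \cite{Ner21} proved this, with controls in $L^2(J_T,\HH(\II))$, for $f=P+g$, where $P$ is a polynomial of degree $p\ge2$, the smooth function $g$ is bounded together with its derivatives, and either $g=0$ or $p>s$. Every such $f$ satisfies~\eqref{0.3}. The statement above therefore contains the Main Theorem of~\cite{Ner21}, and shows that no relation between $p$ and $s$ is needed.

Control of nonlinear PDEs through a few Fourier modes goes back to Agrachev and Sarychev \cite{AS05,AS06}; see also Shirikyan~\cite{Shi06}. For Eq.~\eqref{0.1}, the basic mechanism is the following. Add a large multiple $n\zeta$ of an available direction to the state, let the equation run for the time $n^{-p}$, and subtract $n\zeta$. As $n\to\infty$, the net effect is the shift
\begin{equation}\label{0.4}
v\longmapsto v-c\zeta^p.
\end{equation}
This idea comes from the finite-dimensional work of Jurdjevic and Kupka~\cite{JK85}. It was developed for PDEs by Glatt-Holtz, Herzog, and Mattingly \cite{GHM18} and in~\cite{Ner21}, and our proof rests on it too.

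In \cite{Ner21}, limit \eqref{0.4} is obtained from an energy estimate in $H^s$ and a nonlinear differential inequality. A stability theory in $H^s$ allows it to be iterated along a sequence of finite-dimensional spaces. The density of their union is then checked by trigonometric computations, separately for odd $p$, for even $p\ge4$, and for $p=2$. The closest later work known to us is that of Buffe, Duca, and Parada~\cite{BDP26}, who prove small-time approximate controllability on compact manifolds for pure power nonlinearities. They also work in $H^s$ with a sequence of spaces, and obtain density from polarisation, a separate argument for even~$p$, and Nachbin's version of the Stone--Weierstrass theorem.

Our proof differs from these in three ways.

\smallskip
\emph{One peak function replaces the interaction of modes.} If $\II$ is a generator, then
\begin{equation}\label{0.5}
\zeta_0(x)=\sum_{k\in\II}\bigl(1+\cos\lag x,k\rag\bigr)
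\end{equation}
attains its maximum only at $x=0$. Repeated use of \eqref{0.4} produces the powers $\zeta_0^p,\zeta_0^{p^2},\dots$, which after normalisation form an approximate identity. Their translates thus give all directions. The parity of $p$ and the sign of $c$ play no role: the average of all translates of a function is a constant, and constants are available with both signs.

\smallskip
\emph{The system is steered in the uniform norm.} In that norm, \eqref{0.4} follows at once from \eqref{0.3} and Picard's theorem, with no energy estimate. This also explains why the condition $p>s$ disappears: the $H^s$ norm of $g(n\zeta)$ can grow like $n^s$, while its uniform norm stays bounded. Closeness in $H^s$ is recovered at the very end, by switching the control off for a short time.

\smallskip
\emph{We study a single closed set.} It is the closure of the set of pairs (time, state) attainable from the given initial state. The directions of the shifts that preserve this set form a closed convex cone by definition. Hence we never compose approximate motions, and we use no result on the continuous dependence of solutions on the data.

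\smallskip
These devices have antecedents. Approximation by powers of a peak function is the method of the classical proofs of the Weierstrass theorems by Landau and de~la~Vall\'ee Poussin. Our averaging over translates extends the use of $\cos^2+\sin^2=1$ in \cite{Ner21}, and plays the part of the constant sum of squares in \cite{BDP26}. Improving the norm by parabolic smoothing is a familiar step in control theory. The cone is a variant of the saturate of Jurdjevic and Kupka (see~\cite{GHM18}, and compare \cite[Section~2.1]{BP26}). Step~1 in Section~\ref{S:2} is a short form of the waiting argument of \cite{GHM18,Ner21}. No result of these papers is used below. Besides standard properties of the linear heat equation and of Sobolev spaces, we quote only Moser's inequality~\eqref{1.6}.

Section~\ref{S:1} contains the two facts about the Cauchy problem that we need. In Section~\ref{S:2}, the Main Theorem is deduced from two propositions on the cone, which are proved in Sections~\ref{S:3} and~\ref{S:4}.

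\subsection*{Notation}

All functions are real-valued, $\T^d=\R^d/2\pi\Z^d$, and $\R_+=[0,\infty)$.

\smallskip\noindent
$X=C(\T^d)$ carries the uniform norm $\|\cdot\|_\infty$, and $*$ is convolution on $\T^d$.

\smallskip\noindent
$\|\cdot\|_\sigma$ is the norm of $H^\sigma$, taken to be $+\infty$ outside $H^\sigma$. As $s>d/2$, we have continuous embeddings $H^s\subset X\subset H^0$.

\smallskip\noindent
$S(t)=e^{\nu t\Delta}$ is the heat semigroup. It is a strongly continuous semigroup of contractions on $X$ and on each $H^\sigma$, and
\begin{equation}\label{0.6}
\|S(t)v\|_{\sigma+\alpha}\le C_\alpha t^{-\alpha/2}\|v\|_\sigma,\qquad 0<t\le T,\quad\alpha\ge0.
\end{equation}

\section{Local existence and regularity}\label{S:1}

From now on, $u_0\in H^s$ and $h\in L^2(J_T,H^{s-1})$ are fixed. A \emph{control} is a piecewise constant function of time with values in a given vector space $\HH\subset H^s$. By the linear theory, the function
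$$
z(t)=S(t)u_0+\int_0^tS(t-r)h(r)\dd r,\qquad t\in J_T,
$$
belongs to $\XX_{T,s}$. We put $z(t)=z(T)$ for $t>T$, so that $z:\R_+\to H^s$ is bounded and continuous. The substitution $u=z+w$ turns \eqref{0.1},~\eqref{0.2} into
$$
\p_tw-\nu\Delta w+f(w+z)=\eta,\qquad w(0)=0.
$$
Accordingly, a \emph{trajectory} on $[t_0,t_1]\subset\R_+$ with control $\eta$ is a function $w\in C([t_0,t_1],X)$ such that
\begin{equation}\label{1.1}
w(t)=S(t-t_0)w(t_0)+\int_{t_0}^tS(t-r)\bigl[\eta(r)-f(w(r)+z(r))\bigr]\dd r.
\end{equation}
Trajectories can be restricted and concatenated, by the semigroup property. We construct them using Picard's theorem in the following form.

\begin{lemma}\label{L:1.1}
Let $J=[t_0,t_0+\delta]$ and $v\in X$. Let $G:J\times X\to X$ be continuous, and Lipschitz in the second variable on bounded sets. Then the equation
\begin{equation}\label{1.2}
q(t)=S(t-t_0)v+\int_{t_0}^tS(t-r)G(r,q(r))\dd r
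\end{equation}
has at most one solution in $C(J,X)$. It has a solution with $\|q(t)\|_\infty\le R$ on $J$ whenever
\begin{equation}\label{1.3}
\|v\|_\infty+\delta\sup\bigl\{\|G(t,q)\|_\infty:\ t\in J,\ \|q\|_\infty\le R\bigr\}\le R.
\end{equation}
\end{lemma}

\begin{proof}
Let $L>0$ be a Lipschitz constant of $G$ on a closed ball of $X$. On continuous functions with values in this ball, the right-hand side of \eqref{1.2} is $\frac12$-Lipschitz for the norm $\sup_{t\in J}e^{-2Lt}\|q(t)\|_\infty$. This gives uniqueness. Under~\eqref{1.3}, it also preserves the bound $\|q(t)\|_\infty\le R$, so it has a fixed point.
\end{proof}

Taking $G(t,q)=-f(q+z(t))$ and $R=M+1$, we find for each $M>0$ a time $\tau(M)>0$ with the following property:
\begin{equation}\label{1.4}
\parbox{0.82\textwidth}{if $t_0\ge0$ and $\|v\|_\infty\le M$, there is a trajectory $w$ on $[t_0,t_0+\tau(M)]$ with zero control such that $w(t_0)=v$ and $\|w(t)\|_\infty\le M+1$.}
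\end{equation}

The next proposition converts uniform approximation into approximation in Sobolev norms.

\begin{proposition}\label{P:1.2}
For any $M>0$ there is $C_M>0$ such that the following holds. Let $t_0\in[0,T)$ and $\|v\|_s\le M$. Let $w_n$ be trajectories on $[t_n,T]$ with controls $\eta_n$ such that $\|w_n(t)\|_\infty\le M$, $\|\eta_n(t)\|_s\le M$, and $(t_n,w_n(t_n))\to(t_0,v)$ in $\R\times X$. Then
\begin{equation}\label{1.5}
\limsup_{n\to\infty}\|w_n(t)-S(t-t_0)v\|_{s+1}\le C_M\sqrt{T-t_0},\qquad t_0<t\le T.
\end{equation}
\end{proposition}

\begin{proof}
We use Moser's inequality:\footnote{See \cite[Lemma~A.9]{Tao06} or \cite[Theorem~2.87]{BCD11}. There it is stated on $\R^d$ for smooth functions vanishing at zero. The periodic version follows by applying it to $f-f(0)$ and $\chi q$, where $\chi\in C_0^\infty(\R^d)$ equals $1$ near $[0,2\pi]^d$.} for any smooth $f$, any $\sigma\ge0$, and any $R>0$,
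\begin{equation}\label{1.6}
\|f(q)\|_\sigma\le C(f,\sigma,R)\,(1+\|q\|_\sigma)\qquad\text{if }\|q\|_\infty\le R.
\end{equation}
Below, $C$ depends only on $M$, $\sigma$, and the fixed data. Set $e_n(t)=w_n(t)-S(t-t_0)v$ and
$$
N_\sigma=\sup_{t_0<b\le T}\ \limsup_{n\to\infty}\ \sup_{b\le t\le T}\|e_n(t)\|_\sigma\in[0,\infty].
$$
Then $N_0\le C$, and $N_\sigma$ is non-decreasing in $\sigma$. It suffices to show that
\begin{equation}\label{1.7}
N_{\sigma+1}\le C\sqrt{T-t_0}\,(1+N_\sigma),\qquad 0\le\sigma\le s.
\end{equation}
Indeed, the cases $\sigma=0,1,\dots,\lfloor s\rfloor$ give $N_s\le C$, and the case $\sigma=s$ then gives~\eqref{1.5}.

Let $t_0<a<b\le t\le T$, and let $n$ be so large that $t_n<a$. With $F_n=\eta_n-f(w_n+z)$, Eq.~\eqref{1.1} gives
\begin{align*}
e_n(t)={}&\bigl[S(t-t_n)w_n(t_n)-S(t-t_0)v\bigr]\\
&+\int_{t_n}^aS(t-r)F_n(r)\dd r+\int_a^tS(t-r)F_n(r)\dd r.
\end{align*}
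The bracket tends to zero in $H^{\sigma+1}$, uniformly in $t\in[b,T]$, because the map $(t,q)\mapsto S(t)q$ is continuous from $(0,\infty)\times X$ to $H^{\sigma+1}$. In the first integral, $\|F_n\|_0\le C$. In the second, $\|F_n\|_\sigma\le C(1+\|e_n\|_\sigma)$ by \eqref{1.6}, since $\eta_n$, $z$, and $S(\cdot-t_0)v$ are bounded in $H^s$. Applying \eqref{0.6} with $\alpha=\sigma+1$ and $\alpha=1$, respectively, we obtain
$$
\sup_{[b,T]}\|e_n\|_{\sigma+1}\le o(1)+\frac{C(a-t_n)}{(b-a)^{(\sigma+1)/2}}+C\sqrt{T-t_0}\,\Bigl(1+\sup_{[a,T]}\|e_n\|_\sigma\Bigr).
$$
Let $n\to\infty$, then $a\to t_0^+$, and take the supremum over $b$. This proves \eqref{1.7}.
\end{proof}

\section{Main result}\label{S:2}

\begin{definition}\label{D:2.1}
A pair $(t,v)\in\R_+\times X$ is \emph{attainable} if some trajectory on $[0,t]$ satisfies $w(0)=0$ and $w(t)=v$. We denote by $\aA$ the closure in $\R_+\times X$ of the set of attainable pairs, and put
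$$
\KK=\bigl\{\varphi\in X:\ (t,v+a\varphi)\in\aA\ \text{ for all $(t,v)\in\aA$ and $a\ge0$}\bigr\}.
$$
\end{definition}

By definition, $\KK$ contains $0$ and is stable under addition and under multiplication by non-negative numbers. It is closed because $\aA$ is. Thus $\KK$ is a closed convex cone in $X$. The following two properties are established in Sections~\ref{S:3} and~\ref{S:4}, the second as a consequence of the first.

\begin{proposition}\label{P:2.2}
If $\eta\in\HH$, $\zeta\in C^2(\T^d)$, and $\pm\zeta\in\KK$, then $\eta-c\zeta^p\in\KK$. In particular, $\HH\subset\KK$.
\end{proposition}

\begin{proposition}\label{P:2.3}
If $\HH=\HH(\II)$ and $\II$ is a generator, then $\KK=X$.
\end{proposition}

\begin{proof}[Proof of the Main Theorem]
{\it Step~1. Attainable pairs are dense.} Since $\KK=X$, we have $\aA=E\times X$ for a closed set $E\subset\R_+$ containing $0$. Let $t_0\in E$, and choose attainable pairs $(t_n,v_n)\to(t_0,0)$ with $\|v_n\|_\infty\le1$. By \eqref{1.4}, the set $E$ contains the intervals $[t_n,t_n+\tau(1)]$, and hence $[t_0,t_0+\tau(1)]$. Therefore $E=\R_+$ and $\aA=\R_+\times X$.

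\medskip
{\it Step~2. Approximation in $H^s$ at time $T$.} Put $v=u_1-z(T)\in H^s$ and $M=\|v\|_\infty+\|v\|_s+1$. Fix $t_0\in[0,T)$ so close to $T$ that $T-t_0<\tau(M)$ and
$$
\|S(T-t_0)v-v\|_s+C_{M+1}\sqrt{T-t_0}<\e,
$$
where $C_{M+1}$ is given by Proposition~\ref{P:1.2}. By Step~1, there are attainable pairs $(t_n,v_n)\to(t_0,v)$. For large $n$, we have $\|v_n\|_\infty\le M$ and $t_n<T<t_n+\tau(M)$. By \eqref{1.4}, a trajectory $w_n$ leading from $(0,0)$ to $(t_n,v_n)$ can then be continued with zero control up to time $T$, and $\|w_n(t)\|_\infty\le M+1$ on $[t_n,T]$. Proposition~\ref{P:1.2}, applied on these last intervals, gives
$$
\limsup_{n\to\infty}\|w_n(T)-v\|_s<\e.
$$
Fix a large $n$, and set $w=w_n$ and $u=z+w$. Then $\|u(T)-u_1\|_s<\e$.

\medskip
{\it Step~3. Regularity and uniqueness.} Apply Proposition~\ref{P:1.2} on the whole of~$J_T$ to the constant sequence $w,w,\dots$, with $(t_0,v)=(0,0)$ and $M$ large enough. It shows that $w$ is bounded in $H^{s+1}$. Being continuous in $H^0$, it is continuous in $H^s$ by interpolation. Hence $u\in\XX_{T,s}$, and $u$ solves \eqref{0.1},~\eqref{0.2} by \eqref{1.1}. If $\tilde u\in\XX_{T,s}$ is another solution with the same control, then $\tilde u-z$ is a trajectory by Duhamel's formula. It coincides with $w$ by Lemma~\ref{L:1.1}, applied on each interval where the control is constant.
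\end{proof}

The two complements to the Main Theorem given in \cite{Ner21} also extend to every smooth $f$ satisfying~\eqref{0.3}.

\begin{remark}[Other control spaces]
Theorem~2.3 of \cite{Ner21} deals with a finite-dimensional space $\HH=\HH_0\subset H^{s+2}\subset C^2(\T^d)$. There $\HH_j$ is the largest subspace of $H^{s+2}$ contained in the $H^s$-closure of the set of functions $\eta-\sum_m\zeta_m^p$ with $\eta,\zeta_m\in\HH_{j-1}$, and $\bigcup_j\HH_j$ is assumed to be dense in $H^s$. If $\HH_{j-1}\subset\KK$, then $c(\eta-\sum_m\zeta_m^p)\in\KK$ by Proposition~\ref{P:2.2}, so $\HH_j=c\HH_j\subset\KK$. Thus $\KK=X$, and the proof above applies unchanged.
\end{remark}

\begin{remark}[Necessity; cf.\ Theorem~2.5 of \cite{Ner21}]
Suppose that $\II$ generates a proper subgroup $\Lambda\subset\Z^d$, and that all Fourier frequencies of $h$ lie in $\Lambda$. A non-trivial character of $\Z^d/\Lambda$ gives a point $x_0\in\T^d\setminus\{0\}$ with $\lag x_0,k\rag\in2\pi\Z$ for $k\in\Lambda$. By uniqueness, any solution with $u_0=0$ and $\eta\in L^2(J_T,\HH(\II))$ is invariant under translation by $x_0$. Approximate controllability therefore fails.
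\end{remark}

\section{Proof of Proposition~\ref{P:2.2}}\label{S:3}

Let $\varphi=\eta-c\zeta^p$ and $(t_0,v)\in\aA$. It suffices to show that $(t_0,v+\varphi)\in\aA$, since replacing $(\eta,\zeta)$ by $(a\eta,a^{1/p}\zeta)$ turns $\varphi$ into $a\varphi$.

As $\zeta\in\KK$, we have $(t_0,v+n\zeta)\in\aA$ for all $n\ge1$. Hence there are attainable pairs $(t_n,v_n+n\zeta)$ with $(t_n,v_n)\to(t_0,v)$. Starting from such a pair, we apply the control $n^p\eta$ during the time $\delta_n=n^{-p}$. Since $S(t)\zeta-\zeta=\int_0^tS(r)\nu\Delta\zeta\dd r$, the function $q_n+n\zeta$ is the corresponding trajectory if $q_n$ solves \eqref{1.2} with initial data $(t_n,v_n)$ and with $G$ equal to
$$
G_n(t,q)=n^p\eta+n\nu\Delta\zeta-f\bigl(n\zeta+q+z(t)\bigr).
$$
Let $R=\|v\|_\infty+\|\varphi\|_\infty+1$. By \eqref{0.3}, for each $\kappa>0$ we have $|f(y)-cy^p|\le\kappa|y|^p+C_\kappa$, so $n^{-p}f(ny)\to cy^p$ uniformly for bounded $y$. As $p>1$, it follows that
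$$
\delta_nG_n(t,q)\to\varphi\quad\text{in $X$, uniformly for $t\ge0$ and $\|q\|_\infty\le R$.}
$$
Thus condition \eqref{1.3} holds for large $n$. By Lemma~\ref{L:1.1}, the solution $q_n$ exists on $[t_n,t_n+\delta_n]$ and is bounded by $R$, and \eqref{1.2} gives
$$
q_n(t_n+\delta_n)=S(\delta_n)v_n+\int_0^1S(\delta_n\theta)\varphi\dd\theta+o(1)\to v+\varphi\quad\text{in $X$.}
$$
The pair $(t_n+\delta_n,\,q_n(t_n+\delta_n)+n\zeta)$ is attainable, and $-\zeta\in\KK$. Hence $(t_n+\delta_n,\,q_n(t_n+\delta_n))\in\aA$. Since $\aA$ is closed, $(t_0,v+\varphi)\in\aA$. The last assertion of the proposition is the case $\zeta=0$.\qed

\section{Saturation by a peak function}\label{S:4}

\begin{proof}[Proof of Proposition~\ref{P:2.3}]
{\it Step~1. An approximate identity.} The function $\zeta_0$ in \eqref{0.5} is positive and belongs to $\HH(\II)$, because $0\in\II$. It is maximal at $x$ exactly when $\lag x,k\rag\in2\pi\Z$ for all $k\in\II$. As $\II$ is a generator, this means that $x=0$ in $\T^d$. Put
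$$
\rho_m=\zeta_0^m\Big/\int_{\T^d}\zeta_0^m\dd x,\qquad m\ge1.
$$
Outside any given neighbourhood of $0$, we have $\zeta_0\le\alpha<\beta<\zeta_0(0)$ for some positive $\alpha$ and $\beta$, and so $\rho_m\le(\alpha/\beta)^m/\operatorname{meas}\{\zeta_0>\beta\}\to0$ there. Since $\rho_m\ge0$ and $\int\rho_m=1$, uniform continuity yields
\begin{equation}\label{4.1}
\rho_m*\varphi\to\varphi\quad\text{in $X$, for every $\varphi\in X$.}
\end{equation}

\medskip
{\it Step~2. Averaging over translations.} Let $\VV$ be the set of functions all of whose translates lie in $\KK$. It is a closed, convex, translation-invariant cone. It contains the translation-invariant space $\HH(\II)$, and in particular $\zeta_0$ and all constants. Moreover,
\begin{equation}\label{4.2}
\psi*\varphi\in\VV\quad\text{for all $\psi\in\VV$ and $\varphi\in X$.}
\end{equation}
Indeed, $\psi*\varphi$ differs by a constant from $\psi*(\varphi+\|\varphi\|_\infty)$, and the latter is a uniform limit of Riemann sums, which are non-negative combinations of translates of~$\psi$.

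If $\psi\in\VV$, then $-\psi=\lim\psi*(-\rho_m)\in\VV$ by \eqref{4.1} and \eqref{4.2}. So $\VV$ is a vector space. Proposition~\ref{P:2.2}, applied to each translate, now shows that $\psi^p\in\VV$ for every smooth $\psi\in\VV$. Starting from $\zeta_0$, we get $\rho_{p^j}\in\VV$ for all $j\ge0$. Using \eqref{4.1} and \eqref{4.2} once more, we conclude that
$$
\varphi=\lim_{j\to\infty}\rho_{p^j}*\varphi\in\VV\subset\KK
$$
for every $\varphi\in X$.
\end{proof}

\end{document}
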